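# Observing Totally Positive Time Series: Mechanical Words, Restless Bandits and a Critical Tracking Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Dance and Silander showed that the best times at which to pay for observations of a scalar Gaussian random walk form *mechanical words*. Their proof needs the filter's state to be a single number. We ask which other time series should be observed in this way.

When the reward is the information gathered, we prove that mechanical words are optimal whenever the potential measurements have a *totally positive* covariance, whatever the dimension of the state. The associated restless bandit has a Whittle index, which increases with the staleness of the data and can be computed in polynomial time. For identical series that start in the same state, the index policy is exactly optimal.

For the standard constant-velocity target with noisy position measurements, there is a transition at tracking index 12. At or above this value all of these conclusions hold. Below it, apart from at most a discrete set of values, mechanical words are suboptimal at infinitely many observation rates.

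## 1 Introduction

In the work of Dance and Silander (2017), mechanical words arise as itineraries of a map of the real line. They therefore appear to be tied to one-dimensional filters. This paper examines that link through three questions.

- Which time series should be observed along mechanical words (Theorem 1)?
- Do those series give indexable restless bandits (Theorems 2 and 3)?
- What happens to a target that has a velocity as well as a position (Theorem 4)?

We first describe the model (Section 1.1). We then take the questions in order, with the earlier work on each (Sections 1.2 to 1.4), and finish with an outline of the argument (Sections 1.5 and 1.6).

### 1.1 Time-Series Model

Let $(Y_t : t\in\mathbb Z)$ be a real Gaussian sequence of potential measurements with spectral density $f$. At time $t$, action 1 reveals $Y_t$ and action 0 reveals nothing. To include random walks and their integrals, we allow $f$ to have a pole at zero. Specifically, we assume throughout that $\log f$ is integrable and that, for some integer $d\ge0$, the function $(1-\cos\theta)^d f(\theta)$ is continuous on $[-\pi,\pi]$ and positive at $\theta=0$.

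A **history** is a binary sequence $u=\cdots u_{-2}u_{-1}$ of past actions containing at least $d$ ones. Its **prediction variance** is

$$
v(u):=\inf_{c}\ \frac1{2\pi}\int_{-\pi}^{\pi}\Big|1-\sum_{s<0:\ u_s=1}c_se^{is\theta}\Big|^2f(\theta)\,d\theta, \tag{1}
$$

where the infimum is over real, finitely supported $c$. If $d=0$, this is the conditional variance of the next measurement. If $d>0$, only predictors that are exact for polynomials of degree less than $d$ have finite error, which corresponds to a Kalman filter with a diffuse prior. In a state-space model, a history matters only through the covariance matrix of the filter.

A **schedule** is a binary sequence $w=w_0w_1\cdots$ of future actions. As variances do not depend on the values observed, it suffices to optimise over schedules. We write $w_{<t}:=w_0\cdots w_{t-1}$. For a finite word $w$, we write $|w|$ for its length, $|w|_1$ for its number of ones, $w^\omega$ for its infinite repetition, and $uw$ for the history obtained by appending $w$ to $u$. The **rate** of a schedule is $\lim_T|w_{<T}|_1/T$, if this exists.

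The reward for a finite word $w$ from history $u$ is

$$
H(u,w):=\sum_{t<|w|}w_t\,g(uw_{<t}),\qquad g:=\tfrac12\log v .
$$

Up to a constant per observation, this is the conditional entropy of the new measurements. If $Y$ is a signal plus white noise of variance $\sigma^2$, then $H(u,w)-|w|_1\log\sigma$ is the information that they give about the signal.

### 1.2 Optimal Schedules for a Single Time Series

The first question is: *for which spectral densities do mechanical words gather the most information?*

The **mechanical word** of rate $\alpha\in(0,1]$ and phase $\rho\in[0,1)$ is the two-sided sequence with letters

$$
\lfloor\alpha(t+1)+\rho\rfloor-\lfloor\alpha t+\rho\rfloor\qquad(t\in\mathbb Z).
$$

Let $u^{\alpha,\rho}$ be its part with $t<0$, and let $w^{\alpha,\rho}$ be its part with $t\ge0$.

**Condition T.** *The spectral density has the form*

$$
f(\theta)=c\,e^{b_0\cos\theta}\,\frac{\prod_{i\ge1}(1+b_i\cos\theta)}{\prod_{i\ge1}(1-r_i\cos\theta)},
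$$

*where $c>0$, $b_0\ge0$, and the numbers $b_i,r_i\in[0,1]$ for $i\ge1$ have a finite sum.*

A matrix is **totally positive** if none of its minors is negative (Karlin, 1968). By a theorem of Edrei (1953), a stationary series satisfies Condition T exactly when its covariance matrix is totally positive. Examples include:

- exact observations of any autoregression whose characteristic roots lie in $[0,1]$;
- exact observations of a Gaussian process with a half-integer Matérn or squared-exponential kernel;
- sufficiently accurate noisy observations of a process whose $d$th derivative is white noise, for any even $d$ (Section 7).

**Theorem 1.** *Suppose Condition T holds and $\alpha\in(0,1]$.*

1. *There is a number $h(\alpha)$ such that, for every history $u$ and every schedule $w$ of rate $\alpha$,*
$$\limsup_{T\to\infty}H(u,w_{<T})/T\le h(\alpha).$$
*If $w=w^{\alpha,\rho}$ for some $\rho$, then the limit exists and equals $h(\alpha)$.*
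2. *If $\alpha$ is rational, then among all two-sided periodic sequences of actions of rate $\alpha$, the mechanical word minimises the largest prediction variance.*

**Proof.** The claims are Propositions 13 and 14. ∎

Maximising entropy over subsets of a given size is known as maximum-entropy sampling, and is NP-hard in general (Ko et al., 1995). It can be solved by dynamic programming when the covariance or its inverse is tridiagonal (Al-Thani and Lee, 2023; Fampa and Lee, 2026). Section 8 shows that it can also be solved in polynomial time under Condition T.

Our results complement those of Dance and Silander and do not contain them. For their scalar model with $\Sigma_X=1$ and $\Sigma_Y(0)=\infty$, discounted information corresponds to the uncertainty cost $\log v-\beta\log(r^2v+1)$, which their theorem covers. They treat many other costs as well, and their noisy first-order model does not satisfy Condition T.

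### 1.3 Multi-Target Tracking and Restless Bandits

The second question is: *when several such series share a limited number of sensors, does each have a Whittle index?*

For a discount factor $\beta\in[0,1)$ and a price $\nu\in\mathbb R$ per observation, let

$$
R(u,w):=\sum_{t\ge0}\beta^tw_t\,g(uw_{<t}),\qquad W(w):=\sum_{t\ge0}\beta^tw_t,
$$

$$
Q(u,a;\nu):=\max_{w:\ w_0=a}\{R(u,w)-\nu W(w)\}.
$$

The problem is **indexable** (Whittle, 1988) if each history $u$ has a number $\lambda(u)$, its **Whittle index**, such that action 1 is optimal exactly when $\nu\le\lambda(u)$ and action 0 is optimal exactly when $\nu\ge\lambda(u)$.

Dance and Silander proved indexability for scalar filters using the verification theorem of Niño-Mora (2020). That theorem and its recent extension (Niño-Mora, 2026) require the state space to be a real interval. Indexability is also known when a transmission resets the covariance, so that the state reduces to an age (Wu et al., 2020). For multidimensional filters that process raw measurements, Hao et al. (2023) describe indexability as open and propose a heuristic index. They use the trace of the covariance as the cost, whereas our answer concerns information.

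In place of the order on the real line, we use a partial order. Say that $u$ is **staler** than $u'$, written $u\succeq u'$, if for every $k\ge1$ the last $k$ letters of $u$ contain no more ones than the last $k$ letters of $u'$.

**Theorem 2.** *Suppose Condition T holds and $\beta\in[0,1)$.*

1. *The problem is indexable, and $u\succeq u'$ implies $\lambda(u)\ge\lambda(u')$.*
2. *Let $\alpha\in(0,1)$ and $u^*:=u^{\alpha,1-\alpha}$. At price $\lambda(u^*)$, the schedule $w^{\alpha,\rho}$ is optimal from history $u^{\alpha,\rho}$ for every phase $\rho$. Furthermore,*
$$
\lambda(u^*)=\frac{1-\beta^n}{1-\beta}\,\big(R(u^*,w^+)-R(u^*,w^-)\big), \tag{2}
$$
*where $w^+_t:=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor$, where $w^-_t:=\lceil\alpha t\rceil-\lceil\alpha(t-1)\rceil$, and where $n$ is the denominator of $\alpha$. For irrational $\alpha$, read $\beta^n=0$.*

**Proof.** The claims are Propositions 11 and 15. ∎

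If $0p1$ is the Christoffel word of rate $\alpha$, then $w^+=(10p)^\omega$ and $w^-=(01p)^\omega$. So (2) compares the same two words as the scalar index of Dance and Silander.

**Theorem 3.** *Suppose $n$ independent copies of a series satisfying Condition T have a common history, and that $m$ of them are observed at each time, where $1\le m\le n$. Then round robin, in which copy $i\in\{0,\dots,n-1\}$ follows $w^{m/n,\,i/n}$, maximises the total reward for every horizon and every discount factor. It is also a Whittle index policy: it always observes $m$ copies of largest index.*

**Proof.** See Proposition 12 and the paragraph that follows it. ∎

### 1.4 A Critical Tracking Index

The third question is: *should a target with unknown velocity be observed along mechanical words?*

Suppose its acceleration is white noise of intensity $q$, and that its position can be measured every $\tau$ time units with white noise of variance $\sigma^2$. The second differences of the position have variance $2q\tau^3/3$, lag-one covariance $q\tau^3/6$ and no other correlations. So $f$ belongs to the family

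$$
f(\theta)=\sigma^2+c\,\frac{1+b\cos\theta}{(1-r\cos\theta)^2},\qquad c>0,\quad b\in[0,1],\quad r\in(0,1], \tag{3}
$$

with $c=q\tau^3/6$, $b=1/2$ and $r=1$. This family also contains noisy samples of a Matérn-3/2 process.

**Theorem 4.** *Suppose $f$ is given by (3), and define $\sigma_*\ge0$ by*
$$\sigma_*^2:=\frac{cb^2}{4r(b+r)} .$$

1. *If $0\le\sigma\le\sigma_*$, then Condition T holds, so Theorems 1 to 3 apply.*
2. *There is a set $\mathcal E$, with no accumulation point in $(\sigma_*,\infty)$, such that the following holds for every $\sigma>\sigma_*$ outside $\mathcal E$. For infinitely many $k$, the schedule $(01^{k-2}01^{k})^\omega$ earns strictly more per unit time than the mechanical word $(01^{k-1})^\omega$ of the same rate.*

**Proof.** Combine Lemma 16 with Proposition 18. ∎

For the constant-velocity target, $\sigma_*^2=q\tau^3/144$. So the transition occurs where the **tracking index** $\sqrt{q\tau^3}/\sigma$ equals **12**. If the acceleration is instead constant over each time step, with variance $\sigma_a^2$, then $c=\sigma_a^2\tau^4/8$ and $b=r=1$. The transition then occurs where the index $\sigma_a\tau^2/\sigma$ of Kalata (1984) equals 8.

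Theorem 3 also fails in the situation of Claim 2. The $2k$ shifts of the better schedule are feasible for $2k$ targets and $2k-2$ sensors, and they beat round robin over long horizons.

### 1.5 Intuitive Guide to the Paper

Draw each schedule as a staircase that counts its observations. When two staircases cross, replace them by their upper and lower envelopes. This leaves the number of observations at each time unchanged. Under Condition T it never loses information, because of an inequality between minors of totally positive matrices (Fallat et al., 2003; Skandera, 2004; Lam et al., 2007).

Each of our positive results uncrosses a suitable pair. Optimal schedules for two prices give indexability, in the manner of Topkis (1978). Schedules for two histories give monotonicity of the index. Shifts of a single schedule give mechanical words. This last step follows the idea of Hajek (1985) and Altman et al. (2000), in whose terminology $-H$ is *multimodular*.

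White noise can destroy total positivity. In family (3) it does so exactly when the poles of the steady-state filter leave the real axis. Beyond that point the filter rings, so the interaction between two missed observations oscillates with their distance. This violates the convexity that makes evenly spread configurations optimal in lattice gases (Hubbard, 1978; Pokrovsky and Uimin, 1978).

### 1.6 Structure of the Paper

After some facts about prediction variances (Section 2), we establish the exchange inequality (Section 3). We apply it to indexability (Section 4), round robin (Section 5) and mechanical words (Section 6). We then locate the critical noise level (Section 7), discuss computation (Section 8) and list open questions (Section 9). Appendix A proves the determinant inequality.

## 2 Prediction Variances

This section does not use Condition T. For $\epsilon\in(0,1]$, let

$$
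f_\epsilon(\theta):=f(\theta)\left(\frac{1-\cos\theta}{1+\epsilon-\cos\theta}\right)^d .
$$

This is the density of a stationary series, and we write $v_\epsilon$ for its prediction variance. Let $u^{[m]}$ be $u$ with all letters before time $-m$ set to zero.

**Lemma 5.** *Suppose $u$ is a history.*

1. *There is a constant $C_u$ such that $|g(uw)|\le C_u\log(2+|w|)$ for all finite words $w$.*
2. *We have $v(u)=\lim_{m\to\infty}\lim_{\epsilon\downarrow0}v_\epsilon(u^{[m]})$.*
3. *If histories $u^{(j)}$ converge to $u$ letter by letter, then $\limsup_jv(u^{(j)})\le v(u)$.*

**Proof.** The polynomial $P$ inside the modulus in (1) has constant term 1, so $\int\log|P|\ge0$ by Jensen's formula. Jensen's inequality then gives $v\ge\exp(\frac1{2\pi}\int\log f)>0$.

For the upper bound, predict time $t\ge1$ by polynomial extrapolation from $d$ fixed observation times of $u$. The coefficients are $O(t^{d-1})$. As a function of $\theta$, the error vanishes to order $d$ at zero and has $d$th derivative $O(t^d)$. It is therefore $O(t^d|\theta|^d)$, so the variance is $O(t^{2d})$. The same predictor has finite variance at $t=0$. This proves Claim 1.

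Since (1) uses finitely supported predictors, $v(u^{[m]})\downarrow v(u)$. For the same reason, any predictor for $u$ is available to $u^{(j)}$ for large $j$, which proves Claim 3.

Finally, fix $m$ so that $u^{[m]}$ is a history. As $f_1\le f_\epsilon\le f$, the optimal coefficients for $f_\epsilon$ have error at most $v(u^{[m]})$ under $f_1$. The covariance matrices of $f_1$ are positive definite, so these coefficients are bounded. Passing to a convergent subsequence and using Fatou's lemma gives $v_\epsilon(u^{[m]})\uparrow v(u^{[m]})$. ∎

Claim 2 lets us prove the inequalities below in the **finite stationary case**, where $d=0$ and the histories contain finitely many ones, and then take limits.

Let $\mathbf 1$ be the history consisting entirely of ones. The next lemma shows that long-run rewards do not depend on the initial history.

**Lemma 6.** *For every history $u$ and every word $w$ of length $T$,*
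$$0\le H(u,w)-H(\mathbf1,w)\le H(u,1^T)-H(\mathbf1,1^T),$$
*and the right-hand side is $o(T)$.*

**Proof.** In the finite stationary case, $H(u^{[m]},w)-H(\mathbf1^{[m]},w)$ is a conditional mutual information. It is the information between the measurements selected by $w$ and those that $u$ missed in the last $m$ steps, given those that $u$ made in these steps. It is non-negative, and does not decrease when $w$ selects more measurements. Taking limits gives both inequalities. The right-hand side equals $\sum_{t<T}(g(u1^t)-g(\mathbf1))$, whose terms tend to zero by Claim 3 of Lemma 5. ∎

## 3 The Exchange Inequality

We first recall the easy half of Edrei's theorem.

**Lemma 7.** *If Condition T holds with $d=0$, then the covariance matrix of any finite block of $Y$ is positive definite and totally positive.*

**Proof.** Positive definiteness holds because $f>0$ almost everywhere. Up to positive constants, $1+b_i\cos\theta=|1+xe^{i\theta}|^2$ and $1-r_i\cos\theta=|1-ye^{i\theta}|^2$ for some $x\in[0,1]$ and $y\in[0,1)$. The two-sided Toeplitz matrices of the sequences $(1,x)$ and $(1,y,y^2,\dots)$ are totally positive (Karlin, 1968, Chapter 8). Transposes, products and limits preserve total positivity, and $e^{b_0\cos\theta}=\lim_n(1+b_0\cos\theta/n)^n$. ∎

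A **path** is an integer-valued function $N$ on an interval of $\mathbb Z$ whose increments are 0 or 1. It observes at the times

$$S(N):=\{t: N(t+1)=N(t)+1\}.$$

The pointwise maximum $N\vee M$ and minimum $N\wedge M$ of two paths are again paths. We write $K_S$ for the principal submatrix of $K$ indexed by $S$, with $\det K_\emptyset=1$.

**Lemma 8.** *Suppose $K$ is symmetric, positive definite and totally positive, with rows indexed by $\{m,\dots,n-1\}$. Then any paths $N,M$ on $\{m,\dots,n\}$ satisfy*
$$\det K_{S(N\vee M)}\,\det K_{S(N\wedge M)}\ \ge\ \det K_{S(N)}\,\det K_{S(M)} .$$

This is a form of the known inequalities cited in Section 1.5. An elementary proof is given in Appendix A.

Now consider a path on $\mathbb Z$ whose increments spell a history $u$ before time 0 and a schedule $w$ from time 0. Put $H_T(N):=H(u,w_{<T})$, which is unchanged by adding a constant to $N$. Note that if $N(0)=M(0)$, then the history of $N$ is staler than that of $M$ exactly when $N(t)\ge M(t)$ for all $t\le0$.

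**Proposition 9.** *Suppose Condition T holds and $N(t)\ge M(t)$ for all $t\le0$. Then for every $T\ge1$,*
$$H_T(N\vee M)+H_T(N\wedge M)\ \ge\ H_T(N)+H_T(M). \tag{4}$$

**Proof.** The density $f_\epsilon$ satisfies Condition T. Erasing observations before time $-m$ replaces $N(t)$ by $N(\max\{t,-m\})$, which preserves the hypothesis and commutes with $\vee$ and $\wedge$. So it suffices to treat the finite stationary case.

In that case, with $K$ the covariance matrix, the chain rule gives

$$2H_T(N)=\log\det K_{S(N)\cap[-m,T)}-\log\det K_{S(N)\cap[-m,0)} .$$

The paths $N\vee M$ and $N\wedge M$ have the histories of $N$ and $M$ respectively. So the subtracted terms cancel from (4), and what remains follows from Lemmas 7 and 8. ∎

**Corollary 10.** *Under Condition T, if $u\succeq u'$ then $v(u)\ge v(u')$.*

**Proof.** Apply (4) with $T=1$ and $N(0)=M(0)$, where $N$ has history $u$ and first action 0, and $M$ has history $u'$ and first action 1. ∎

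## 4 Indexability

By Lemma 5, the series defining $R(u,w)$ converges uniformly in $w$. So the maximum defining $Q$ is attained, and a schedule that takes an optimal action at every step is optimal. For a path with $N(0)=0$, summation by parts gives

$$
R(N)=(1-\beta)\sum_{T\ge1}\beta^{T-1}H_T(N),\qquad W(N)=(1-\beta)\sum_{T\ge1}\beta^{T-1}N(T). \tag{5}
$$

In particular, (4) holds with $R$ in place of $H_T$. Let

$$A(u;\nu):=Q(u,1;\nu)-Q(u,0;\nu).$$

**Proposition 11.** *Suppose Condition T holds, $u\succeq u'$ and $\nu\le\nu'$. Then*
$$A(u;\nu)\ \ge\ A(u';\nu')+(1-\beta)(\nu'-\nu). \tag{6}$$
*Consequently, Claim 1 of Theorem 2 holds.*

**Proof.** Let $N$ be the path of $u$ followed by a schedule attaining $Q(u,0;\nu)$. Let $M$ be the path of $u'$ followed by a schedule attaining $Q(u',1;\nu')$. Normalise so that $N(0)=M(0)=0$.

Then $N\vee M$ has history $u$ and first action 1, while $N\wedge M$ has history $u'$ and first action 0. By (5),

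$$D:=W(N\vee M)-W(N)=W(M)-W(N\wedge M)\ge1-\beta .$$

Therefore

$$
\begin{aligned}
Q(u,1;\nu)+Q(u',0;\nu')
&\ge R(N\vee M)+R(N\wedge M)-\nu(W(N)+D)-\nu'(W(M)-D)\\
&\ge Q(u,0;\nu)+Q(u',1;\nu')+(\nu'-\nu)D,
\end{aligned}
$$

where the second step uses (4) for $R$. This gives (6).

The function $A(u;\cdot)$ is continuous because $W$ is bounded. Taking $u'=u$ in (6) shows that it decreases strictly from $+\infty$ to $-\infty$. Its unique zero is the Whittle index. Taking $\nu=\nu'=\lambda(u')$ in (6) gives $A(u;\lambda(u'))\ge0$, so $\lambda(u)\ge\lambda(u')$. ∎

## 5 Round Robin

The following sorting argument adapts that of Lam et al. (2007, Section 4).

**Proposition 12.** *Suppose Condition T holds. Consider families of paths $N^0,\dots,N^{n-1}$ with a given common history, with $N^i(0)=0$, and with $\sum_iN^i(t)=mt$ for $0\le t\le T$. Then $\sum_iH_T(N^i)$ is maximised by*
$$N^i(t)=\lfloor(mt+i)/n\rfloor\qquad(0\le t\le T).$$

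**Proof.** Only values up to time $T$ matter, so there are finitely many families. Among the maximisers, choose one that minimises

$$\Phi:=\sum_i\sum_{t=1}^T\big(N^i(t)-i/n\big)^2 .$$

For $i<j$, consider replacing $(N^i,N^j)$ by one of the pairs

$$\big(N^i\wedge N^j,\ N^i\vee N^j\big)\qquad\text{or}\qquad\big(((N^i+1)\vee N^j)-1,\ (N^i+1)\wedge N^j\big).$$

Both replacements preserve the constraints. By Proposition 9, neither reduces the reward.

The first changes only those times at which $\delta:=N^i(t)-N^j(t)>0$. Each such time changes $\Phi$ by $-2\delta(j-i)/n<0$. The second changes only those times at which $\delta:=N^j(t)-N^i(t)-1>0$. Each such time changes $\Phi$ by $-2\delta(1-(j-i)/n)<0$.

As $\Phi$ is minimal, there are no such times. Hence $N^0\le\cdots\le N^{n-1}\le N^0+1$. The only integers that satisfy these inequalities and sum to $mt$ are $\lfloor(mt+i)/n\rfloor$. ∎

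The same family is optimal for every $T$, so by (5) it is optimal for every $\beta$. To see that it follows the index, put $\alpha=m/n$ and let $\rho_i$ be the fractional part of $(mt+i)/n$. For $0\le s\le t$ we have

$$N^i(s)-N^i(t)=\lfloor\alpha(s-t)+\rho_i\rfloor,$$

and before time 0 the increments of all copies agree. So copies with larger $\rho_i$ are staler at time $t$. Those observed are the $m$ copies with $\rho_i\ge1-\alpha$, and these have the largest indices by Proposition 11. This proves Theorem 3.

## 6 Optimality of Mechanical Words

Condition T is assumed throughout this section. The mechanical word has path $\lfloor\alpha t+\rho\rfloor$, which gives three facts.

- **(M1)** At time $t$ its history is $u^{\alpha,\rho_t}$, where $\rho_t$ is the fractional part of $\alpha t+\rho$. It observes exactly when $\rho_t\ge1-\alpha$.
- **(M2)** The history $u^{\alpha,\rho}$ becomes staler as $\rho$ increases.
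- **(M3)** Let $\bar u^{\alpha}$ be the history with path $\lceil\alpha t\rceil$. Then $\bar u^{\alpha}\succeq u^{\alpha',\rho}$ for all $\alpha'\ge\alpha$ and all $\rho\in[0,1)$.

### 6.1 Average Reward and Peak Variance

**Proposition 13.** *Claim 1 of Theorem 1 holds with*
$$h(\alpha)=\int_{1-\alpha}^1g(u^{\alpha,\rho})\,d\rho .$$

**Proof.** First we evaluate the mechanical word. The integrand is monotone and bounded, by (M2), (M3) and Corollary 10. If $\alpha$ is irrational, the phases $\rho_t$ are equidistributed. If $\alpha$ has denominator $n$, the integrand is constant on each interval $[j/n,(j+1)/n)$, and the phases visit these intervals cyclically. In both cases (M1) shows that the average reward from $u^{\alpha,\rho}$ tends to $h(\alpha)$. By Lemma 6, the same holds from any history.

Next we show that any word $x$ of length $n$ with $m\ge1$ ones satisfies

$$H(\mathbf1,x)\le n\,h(m/n). \tag{7}$$

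Run the $n$ shifts of $x^\omega$ from history $\mathbf1$ for $kn$ steps. Exactly $m$ of them observe at each time. Each consists of $k-1$ copies of $x$ and $n$ other letters. Each copy earns at least $H(\mathbf1,x)$ by Lemma 6, and each other letter earns at least $-|g(\mathbf1)|$. So Proposition 12 gives

$$n(k-1)H(\mathbf1,x)-n^2|g(\mathbf1)|\ \le\ \sum_{i=0}^{n-1}H\big(\mathbf1,w^{m/n,\,i/n}_{<kn}\big).$$

Dividing by $nk$ and letting $k\to\infty$ proves (7).

Finally, let $w$ have rate $\alpha$ and put $\alpha_T:=|w_{<T}|_1/T$. By (7) and Lemma 6,

$$H(u,w_{<T})/T\le h(\alpha_T)+o(1).$$

For all but countably many $\rho$, the histories $u^{\alpha_T,\rho}$ converge to $u^{\alpha,\rho}$ letter by letter. For large $T$, the values $g(u^{\alpha_T,\rho})$ lie between $g(\mathbf1)$ and $g(\bar u^{\alpha/2})$. So Claim 3 of Lemma 5 and Fatou's lemma give $\limsup_Th(\alpha_T)\le h(\alpha)$. ∎

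**Proposition 14.** *Claim 2 of Theorem 1 holds.*

**Proof.** Let $N$ be the path of a periodic sequence of rate $\alpha$, and let $t$ minimise the periodic function $N(t)-\alpha t$. For every $k\ge1$, the integer $N(t-k)-N(t)$ is at least $-\alpha k$, and hence at least $\lceil-\alpha k\rceil$. So the history at time $t$ is staler than $\bar u^\alpha$. By (M3) and Corollary 10, its prediction variance is at least that of every $u^{\alpha,\rho}$. ∎

### 6.2 Discounted Reward

**Proposition 15.** *Claim 2 of Theorem 2 holds.*

**Proof.** Fix the price $\lambda(u^*)$. By Proposition 11, action 1 is optimal at any $u\succeq u^*$, and action 0 is optimal at any $u$ with $u^*\succeq u$. By (M1) and (M2), a mechanical word of rate $\alpha$ therefore takes an optimal action at every step. In particular, $w^+=w^{\alpha,1-\alpha}$ is optimal from $u^*$.

We show that $w^-$ is optimal from $u^*$ as well. The corresponding path is

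$$
Z(t)=\begin{cases}\lfloor\alpha(t-1)\rfloor+1&t\le0,\\ \lceil\alpha(t-1)\rceil&t\ge0.\end{cases}
$$

Let $\rho_t:=\alpha(t-1)+1-Z(t)$. Then $\rho_t\in[0,1]$ for all $t$, and $\rho_t>0$ for $t\ge0$. It follows that $w^-_t=1$ exactly when $\rho_t>1-\alpha$. For $k\ge1$ we have

$$Z(t-k)-Z(t)=\rho_t-\alpha k-\rho_{t-k},$$

whereas the path of $u^*$ takes the value $\lfloor1-\alpha-\alpha k\rfloor$ at time $-k$. There are two cases.

- If $\rho_t\le1-\alpha$, the displayed integer is at most $1-\alpha-\alpha k$. So $u^*$ is staler than the current history, and action 0 is optimal.
- If $\rho_t>1-\alpha$, the displayed integer exceeds $-\alpha-\alpha k$. So the current history is staler than $u^*$, and action 1 is optimal.

As both schedules are optimal,

$$R(u^*,w^+)-R(u^*,w^-)=\lambda(u^*)\,\big(W(w^+)-W(w^-)\big).$$

The path of $w^+$ exceeds that of $w^-$ by 1 at the times $T\ge1$ with $\alpha(T-1)\in\mathbb Z$, and they agree otherwise. So (5) gives $W(w^+)-W(w^-)=(1-\beta)/(1-\beta^n)$, which proves (2). ∎

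## 7 The Critical Noise Level

### 7.1 Real and Complex Poles

Write family (3) as

$$f(\theta)=\frac{p(\cos\theta)}{(1-r\cos\theta)^2},\qquad p(x):=\sigma^2(1-rx)^2+c(1+bx).$$

**Lemma 16.** *If $\sigma\le\sigma_*$, then Condition T holds. If $\sigma>\sigma_*$, then the roots of $p$ are $x_1=(z+1/z)/2$ and $\bar x_1$, where*
$$z=e^{-\kappa+i\omega},\qquad\kappa>0,\qquad\omega\in(0,\pi).$$
*For fixed $b,c,r$, each value of $\omega$ arises from at most two values of $\sigma$.*

**Proof.** The case $\sigma=0$ is immediate. Otherwise $p$ is a quadratic with discriminant $c\,(cb^2-4r(b+r)\sigma^2)$, and $p(x)>0$ for $x\ge-1$. If $\sigma\le\sigma_*$, its roots are therefore real and less than $-1$. Hence $p(x)=p(0)(1+b_1x)(1+b_2x)$ with $b_1,b_2\in(0,1)$.

If $\sigma>\sigma_*$, the roots are not real, so they have the stated form. With $s:=c/\sigma^2$, their product and sum give

$$r^2(\cosh^2\kappa-\sin^2\omega)=1+s,\qquad 2r^2\cosh\kappa\cos\omega=2r-bs .$$

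Eliminating $s$ gives

$$br^2(\cosh^2\kappa-\sin^2\omega)+2r^2\cosh\kappa\cos\omega=b+2r .$$

For fixed $\omega$, this has at most two solutions $\cosh\kappa$, and each determines $s$. ∎

**Remark.** Noise is also permitted in higher dimensions. Suppose the $d$th derivative of the signal is white noise. Its samples have spectral density $E(\cos\theta)/(1-\cos\theta)^d$, where the polynomial $E$ has degree $d-1$ and has $d-1$ simple roots in $(-\infty,-1)$. This is the classical property of the Euler–Frobenius polynomials (Schoenberg, 1973). For small $\sigma>0$, these roots persist as real roots of $E(x)+\sigma^2(1-x)^d$. If $d$ is even, this polynomial is negative at a fixed point to their left and positive near $-\infty$. So its last root is also less than $-1$, and Condition T holds.

### 7.2 The Interaction between Missed Observations

Now fix $\sigma>\sigma_*$ and let $\gamma(k)$ be the Fourier coefficients of $1/f$. As a function of $x=\cos\theta$, the reciprocal $1/f$ is a constant plus simple poles at $x_1$ and $\bar x_1$ with non-zero residues. Since

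$$\frac1{x_1-\cos\theta}=\frac{2z}{1-z^2}\sum_{k\in\mathbb Z}z^{|k|}e^{ik\theta},$$

there is a complex number $B\ne0$ with

$$\gamma(k)=2\operatorname{Re}(Bz^k)\qquad(k\ge1). \tag{8}$$

**Lemma 17.** *There is a constant $v_0>0$ such that, for every word $w$ of length $T$ with zeros at the set of times $U$,*
$$2H(\mathbf1,w)=T\log v_0+\log\det J_U .$$
*Here $J$ is a symmetric $T\times T$ matrix, independent of $w$, with $J_{st}=\gamma(s-t)+O(|z|^{2T-s-t})$ uniformly in $s$, $t$ and $T$.*

**Proof.** Put $\zeta=e^{-i\theta}$, so that time $s$ corresponds to $\zeta^{-s}$. For some $y\in(0,1]$ and $v_0>0$,

$$f=v_0|\psi(\zeta)|^2,\qquad\psi(\zeta):=\frac{(1-z\zeta)(1-\bar z\zeta)}{(1-y\zeta)^2}.$$

Let $\Psi$ be the $T\times T$ lower-triangular Toeplitz matrix of the Taylor coefficients of $\psi$. We first check that, given history $\mathbf 1$, the next $T$ measurements have covariance $K:=v_0\Psi\Psi^{\mathsf T}$, even if $y=1$.

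Let $P(\zeta)$ represent a finite combination of measurements before time $T$, with a given coefficient vector $a$ at times $0,\dots,T-1$. Whatever its coefficients at negative times, $P\psi$ has coefficients $\Psi^{\mathsf T}a$ at times $0,\dots,T-1$. So its variance is at least $a^{\mathsf T}Ka$.

Conversely, let $F$ be the Laurent polynomial with coefficients $\Psi^{\mathsf T}a$ at these times. Let $q_j$ be the Taylor polynomial of $1/((1-z\zeta)(1-\bar z\zeta))$ of degree $j\ge T$. Then $P=F(1-y\zeta)^2q_j$ has the required coefficients $a$, and $P\psi\to F$ uniformly as $j\to\infty$. So the infimum of the variance is $a^{\mathsf T}Ka$, as claimed.

Let $S$ be the complement of $U$ and let $J:=K^{-1}$. The chain rule and Jacobi's identity for complementary minors give

$$2H(\mathbf1,w)=\log\det K_S=\log\det K+\log\det J_U,\qquad \det K=v_0^T .$$

The Taylor coefficients $\chi_k$ of $1/\psi$ are $O(|z|^k)$. With $\chi_k:=0$ for $k<0$, we have $J_{st}=v_0^{-1}\sum_{j<T}\chi_{j-s}\chi_{j-t}$. The same sum over all $j$ equals $\gamma(s-t)$, and the terms with $j\ge T$ give the stated error. ∎

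Let $\mathcal E$ be the set of $\sigma>\sigma_*$ for which $\omega/\pi$ is rational, with a denominator $n$ in lowest terms that satisfies

$$\cos\frac\pi n\ \le\ \mu:=\frac{\sinh^2\kappa}{\sinh^2\kappa+\sin^2\omega}.$$

**Proposition 18.** *Claim 2 of Theorem 4 holds for this set $\mathcal E$.*

**Proof.** On a compact subset of $(\sigma_*,\infty)$, the ratio $\mu$ is bounded away from 1. So the points of $\mathcal E$ in that subset have bounded $n$, and by Lemma 16 there are finitely many of them.

Now fix $\sigma\notin\mathcal E$. Both schedules in the claim have an average reward from $\mathbf1$, because the variance at each position in the period is bounded and does not decrease from one period to the next. By Lemma 6, that average is the same from any history.

Take $T$ to be a multiple of $2k$. For either schedule, $|U|=T/k$, and the elements of $U\cup\{T\}$ are at least $k-1$ apart. By Lemma 17,

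$$J_U=\gamma(0)(I+E+E').$$

Here $E$ has zero diagonal and off-diagonal entries $\gamma(s-t)/\gamma(0)$, so $\|E\|=O(|z|^k)$ by (8). The absolute values of all the entries of $E'$ sum to $O(|z|^{2k})$. These constants do not depend on $k$ or $T$.

For large $k$ we have $\|E\|+\|E'\|\le1/2$, so removing $E'$ changes the log-determinant by $O(1)$. As $\operatorname{tr}E=0$,

$$\log\det(I+E)=-\tfrac12\operatorname{tr}E^2+O(|U||z|^{3k})=-\sum_{\ell}\frac{\gamma(\ell)^2}{\gamma(0)^2}+O(|U||z|^{3k}),$$

where $\ell$ runs over the gaps between consecutive elements of $U$. These gaps alternate between $k-1$ and $k+1$ for the first schedule, and all equal $k$ for the mechanical word. Letting $T\to\infty$, the first average reward minus the second is

$$
-\frac{\gamma(k-1)^2-2\gamma(k)^2+\gamma(k+1)^2+O(|z|^{3k})}{4k\,\gamma(0)^2}. \tag{9}
$$

By (8), $\gamma(k)^2=2|B|^2|z|^{2k}+2\operatorname{Re}(B^2z^{2k})$. Also $(|z|-1/|z|)^2=\mu\,|z-1/z|^2$. So for a constant angle $\varphi$,

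$$\gamma(k-1)^2-2\gamma(k)^2+\gamma(k+1)^2=2|B|^2\,|z-1/z|^2\,|z|^{2k}\big(\mu+\cos(2\omega k+\varphi)\big).$$

If $\omega/\pi$ is irrational, the cosine approaches $-1$ along a subsequence, and $\mu<1$. If $\omega/\pi$ has denominator $n$, the angles cycle through $n$ equally spaced values. The cosine is then at most $-\cos(\pi/n)<-\mu$ infinitely often.

In both cases, the second difference is at most a fixed negative multiple of $|z|^{2k}$ for infinitely many $k$. This dominates the error term, so (9) is positive for infinitely many $k$. ∎

The gains exhibited by this proof are exponentially small in $k$. They show where exact optimality ends, and do not suggest that mechanical words perform badly.

## 8 Computing Schedules and Indices

Formula (2) gives the index at the histories $u^*$. Other histories can be handled by submodular minimisation. We count arithmetic operations and evaluations of $H$. For a state-space model, one evaluation is one run of the Kalman filter.

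**Proposition 19.** *Suppose Condition T holds and $u$ is a history.*

1. *A word of length $T$ with $m$ ones that maximises $H(u,\cdot)$ can be found in a number of steps polynomial in $T$.*
2. *The index $\lambda(u)$ can be found to within $\epsilon$ in a number of steps polynomial in $\log(1/\epsilon)$, $1/(1-\beta)$ and $\log(2+C_u)$.*

**Proof.** Identify a path satisfying $N(0)=0$ with the set $\{(t,j):1\le t\le T,\ 1\le j\le N(t)\}$. Then $\vee$ and $\wedge$ become union and intersection. The sets that arise are the subsets of $\{(t,j):1\le j\le t\le T\}$ that are closed under the moves $(t,j)\to(t+1,j)$ and $(t,j)\to(t-1,j-1)$ within this triangle. Fixing $N(T)$ or $N(1)$ gives a subfamily that is still closed under union and intersection.

A submodular function on such a family can be minimised in strongly polynomial time (Schrijver, 2000). By (4), the function $-H_T$ is submodular, which proves Claim 1.

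The discounted objective truncated at time $T$ is a non-negative combination of the functions $H_s(N)-\nu N(s)$ for $s\le T$. So the same algorithm evaluates $A(u;\nu)$ with error at most

$$2\sum_{t\ge T}\beta^t\big(C_u\log(2+t)+|\nu|\big).$$

By (6), $|A(u;\nu)|\ge(1-\beta)|\nu-\lambda(u)|$. Taking $\nu=0$ gives $|\lambda(u)|=O(C_u/(1-\beta)^3)$. A polynomially large $T$ makes the error at most $(1-\beta)\epsilon/2$ over this range of prices. The computed sign of $A$ is then correct whenever $|\nu-\lambda(u)|>\epsilon/2$, so bisection proves Claim 2. ∎

## 9 Further Work

We have shown that mechanical words and Whittle indices survive in filters of arbitrary dimension when the reward is information and the measurements are totally positive. Three questions remain open.

The first concerns mean-square error. Theorem 1 covers the peak prediction variance, but our argument says nothing about its average or discounted sum.

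The second concerns targets below the critical tracking index. We do not know whether mechanical words are optimal at any of the resonant noise levels in $\mathcal E$. Nor do we know whether indexability is lost together with total positivity.

The third concerns noisy models of odd order, such as the constant-acceleration target. For odd $d$, the extra root in the remark of Section 7.1 has the wrong sign. The case $d=1$ is nevertheless solved by Dance and Silander. This suggests looking for a weaker condition that covers both their model and ours.

## Appendix A. Proof of Lemma 8

We begin with an inequality for four variables and then sum it over a grid of paths.

**Lemma 20.** *Suppose $K$ is symmetric, positive definite and totally positive, and that the indices $t_1<t_2<t_3<t_4$ lie outside a set $S$. Let $D_{ij}:=\det K_{S\cup\{t_i,t_j\}}$. Then*
$$D_{13}D_{24}\ge D_{14}D_{23}.$$

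**Proof.** Let $G$ be the Schur complement of $K_S$, restricted to the four indices. Multiply row and column $t_i$ by $(-1)^{|\{s\in S:\,s>t_i\}|}$. By Schur's determinant formula, the minor of the resulting matrix with rows $I$ and columns $I'$ equals $\det K_{S\cup I,\,S\cup I'}/\det K_S\ge0$. After rescaling, we therefore have a positive definite and totally positive matrix

$$\begin{pmatrix}1&p&y&w\\p&1&x&z\\y&x&1&q\\w&z&q&1\end{pmatrix},$$

whose off-diagonal entries lie in $[0,1)$. The claim becomes

$$(1-y^2)(1-z^2)\ge(1-w^2)(1-x^2). \tag{10}$$

Two of the $2\times2$ minors give $y\le px\le x$ and $z\le qx\le x$. The minor with rows $1,2,3$ and columns $2,3,4$ gives the first of the following inequalities, and the others use $p\le1$ and $q\le1$:

$$w(1-x^2)\ \ge\ yq-xyz-p(qx-z)\ \ge\ z-xyz-q(x-y)\ \ge\ y+z-x-xyz=:\xi .$$

If $\xi<0$, then $y+z<x(1+yz)$, so

$$(1-y^2)(1-z^2)=(1+yz)^2-(y+z)^2\ge(1+yz)^2(1-x^2)\ge1-x^2,$$

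which implies (10).

If $\xi\ge0$, put $\eta:=1-x^2+(x-y)(x-z)\ge1-x^2$. Expanding shows that

$$\eta+\xi=(1-x)(1+y)(1+z),\qquad\eta-\xi=(1+x)(1-y)(1-z).$$

Hence

$$(1-x^2)(1-y^2)(1-z^2)=\eta^2-\xi^2\ge(1-x^2)^2(1-w^2),$$

which is again (10). ∎

**Proof of Lemma 8.** Let $F(N):=\log\det K_{S(N)}$ and let $e_i$ be the indicator function of time $i$. First we show that if $L$, $L+e_i$ and $L+e_j$ are paths with $i<j$, then

$$F(L+e_i+e_j)+F(L)\ge F(L+e_i)+F(L+e_j). \tag{11}$$

Extend $K$ to the totally positive matrix $1\oplus K\oplus1$, indexed by $\{m-1,\dots,n\}$. Regard time $n$ as observed by $L$ and time $m-1$ as unobserved. The two new indices do not affect any principal minor. With this convention, raising the path at any time $i$, including an endpoint, moves an observation from time $i$ to the unobserved time $i-1$. As $i$ is observed and $j-1$ is not, we have $i<j-1$. So (11) is Lemma 20 for the indices $i-1,\,i,\,j-1,\,j$.

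Next, any path $L\le N$ can be raised to $N$ one unit at a time through paths. To see this, choose $i$ to minimise $L(i)-i/2$ among the times with $L(i)<N(i)$. If $L(i-1)=L(i)-1$ or $L(i+1)=L(i)$, then that neighbour would also satisfy $L<N$ and would have a smaller value of this quantity. So neither happens, and $L+e_i$ is a path.

Finally, let $L:=N\wedge M$ and take such chains $L=N_0,\dots,N_a=N$ and $L=M_0,\dots,M_b=M$. They raise disjoint sets of times, so $N_k\vee M_l=N_k+M_l-L$. Hence (11) applies to every unit square of the grid of paths $N_k\vee M_l$. The sum over all squares telescopes to

$$F(N\vee M)+F(N\wedge M)\ge F(N)+F(M).\qquad∎$$

## References

H. Al-Thani and J. Lee. Tridiagonal maximum-entropy sampling and tridiagonal masks. *Discrete Applied Mathematics*, 337, 2023.

E. Altman, B. Gaujal and A. Hordijk. Multimodularity, convexity, and optimization properties. *Mathematics of Operations Research*, 25, 2000.

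C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010, 2017. Journal version in *Journal of Machine Learning Research*, 20, 2019.

A. Edrei. On the generating function of a doubly infinite, totally positive sequence. *Transactions of the American Mathematical Society*, 74, 1953.

S. M. Fallat, M. I. Gekhtman and C. R. Johnson. Multiplicative principal-minor inequalities for totally nonnegative matrices. *Advances in Applied Mathematics*, 30, 2003.

M. Fampa and J. Lee. Faster dynamic programming for tridiagonal maximum-entropy sampling. arXiv:2610.08466, 2026.

B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10, 1985.

Y. Hao, Z. Wang, J. Niño-Mora, J. Fu, M. Yang and Q. Pan. Non-myopic beam scheduling for multiple smart target tracking in phased array radar network. arXiv:2312.07858, 2023.

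J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Physical Review B*, 17, 1978.

P. R. Kalata. The tracking index: a generalized parameter for α-β and α-β-γ target trackers. *IEEE Transactions on Aerospace and Electronic Systems*, 20, 1984.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

C.-W. Ko, J. Lee and M. Queyranne. An exact algorithm for maximum entropy sampling. *Operations Research*, 43, 1995.

T. Lam, A. Postnikov and P. Pylyavskyy. Schur positivity and Schur log-concavity. *American Journal of Mathematics*, 129, 2007. arXiv:math/0502446.

J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Mathematics of Operations Research*, 45, 2020.

J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

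V. L. Pokrovsky and G. V. Uimin. On the properties of monolayers of adsorbed atoms. *Journal of Physics C*, 11, 1978.

I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, 1973.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.

M. Skandera. Inequalities in products of minors of totally nonnegative matrices. *Journal of Algebraic Combinatorics*, 20, 2004.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

S. Wu, K. Ding, P. Cheng and L. Shi. Optimal scheduling of multiple sensors over lossy and bandwidth limited channels. *IEEE Transactions on Control of Network Systems*, 7, 2020. arXiv:1804.05618.
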